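# ON THE FREE-TIME OPTIMAL CONTROL OF EVOLUTION EQUATIONS WITHOUT ANALYTICITY OR ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an adaptive discretization algorithm for free- and fixed-time optimal control problems with semilinear dynamics, an arbitrary strongly continuous semigroup, a compact control set, and inequality constraints on the end point and the trajectory. We assume that the initial state lies in the domain of the generator and satisfies the trajectory constraints strictly, that the nonlinearity grows at most linearly, and that the derivatives of the data with respect to the state are Lipschitz continuous on bounded sets. We show that *(i)* every relaxed accumulation point of the whole sequence of iterates satisfies the maximum principle, in Fritz John form, together with a transversality condition for the final time, *(ii)* for this it suffices that the discretized semigroup converge strongly, with no rate, *(iii)* the accumulation points are feasible if the first iterate is feasible or if the problem has no infeasible extremals, and *(iv)* in the setting of Baker and Polak our optimality conditions imply theirs. Their convergence theorems need an error bound with a known rate and, for free-time problems, an analytic semigroup.

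## KEY WORDS

free final time, strongly continuous semigroups, adaptive discretization, relaxed controls, transversality condition.

## 1. INTRODUCTION

Minimum time maneuvers of flexible structures lead to optimal control problems whose dynamics are evolution equations and whose final time is free. For such problems, Baker and Polak [Bak.1] constructed algorithms that refine the discretization as they proceed. Their main results, Theorems 5.12 and 5.15, state that every accumulation point of the iterates, in the space of relaxed controls, satisfies a weak first order optimality condition. Two hypotheses limit these theorems. First, if the final time is free, the semigroup must be analytic, which excludes undamped beams and the wave and Schrödinger equations. Second, the discretization error must be bounded by $\hat K2^{-n}$, uniformly in the control, and this rate enters the refinement test. The first hypothesis is inherent in their formulation: after time is rescaled to $[0,1]$, the cost of an undamped problem need not be differentiable in the final time (Example 6.1).

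The approach of [Bak.1], which goes back to [Kle.1], developed into the theory of consistent approximations [Pol.1, Pir.1, Roy.1, Oli.1]. In the results of that theory known to us, either an error bound enters the algorithm or the conclusion concerns only a subsequence of the iterates. Adaptive trust region methods, such as [Gar.1], rely on computable error estimates. Algorithms that lead to the maximum principle were given for ordinary differential equations in [May.1, War.2], and for fixed-time semilinear parabolic problems with state constraints, including discretization, in [Chr.1]. For free-time hyperbolic problems the closest work is that of Kunisch and Wachsmuth [Kun.1, Kun.2]. They derive transversality conditions for time optimal control of the linear wave equation, and analyze a locally convergent Newton method for a regularized problem. We know of no convergence theorem for constrained, semilinear, free-time problems with a general semigroup.

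In this paper we remove both hypotheses. Our main result, Theorem 5.5, concerns a new algorithm that produces ordinary, piecewise constant controls. It holds for every strongly continuous semigroup and every strongly convergent approximation of it. Every accumulation point of the whole sequence satisfies the maximum principle and a transversality condition, and these imply the conditions of [Bak.1] in the setting of that paper. The control set need not be convex, the dynamics need not be differentiable in the control, and no constraint qualification is imposed on the discretized problems. Pointwise state constraints are allowed if they are inactive at the initial state. As in [Bak.1], the initial state must lie in the domain of the generator, the nonlinearity must be smooth in the state and take values in the state space, and all constraints are inequalities. Feasibility of the limit requires a feasible starting point or a constraint qualification for the original problem.

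Two ideas are responsible for the improvement. The first is to keep the end of the process fixed and to move its beginning. A mild solution need not be differentiable at the final time, but it can be expanded at the initial time, where the state lies in the domain of the generator. The second is to store two controls from each level of discretization and to restart from the best stored control after each refinement. This takes the place of the error bound.

Several ingredients are borrowed. Evaluating the Hamiltonian at the initial time is classical in finite dimensions, and we claim no priority for the form of the transversality condition. The improvement function is the one used in [Bak.1]. Trust regions for the measure of the set on which a control is changed appear in [Hah.1]. Our rounding step is the Shapley–Folkman argument, and the stored list resembles the filter of [Fle.1].

Section 2 formulates the problem. Section 3 derives the optimality conditions, and Section 4 compares them with those of [Bak.1]. Section 5 contains the algorithm and the convergence theorem, and Section 6 gives two examples. The estimates for the state equation are proved in the Appendix.

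## 2. FORMULATION OF OPTIMAL CONTROL PROBLEMS

Let $X$ be a real Banach space, let $A$ generate a strongly continuous semigroup $\{T(t)\}_{t\ge0}$ on $X$, and let $U$ be a compact metric space. We consider mild solutions of
$$\dot z(t)=Az(t)+F(z(t),u(t)),\qquad z(0)=z_0,\qquad u(t)\in U,\quad t\in[0,\tau]. \tag{2.1}$$
We choose the unit of time so that the largest admissible final time is $1$. Thus $\tau\in[\tau_{\min},1]$ with $\tau_{\min}>0$, and $\tau_{\min}=1$ gives a fixed-time problem. Given disjoint finite sets $J^0\neq\emptyset$, $J^1$, $J^2$ and functions $f^j:X\to\mathbb R$, the problem is
$$\mathbf P:\quad \min_{u,\tau}\Big\{\max_{j\in J^0}f^j(z(\tau))\ \Big|\ f^j(z(\tau))\le0,\ j\in J^1;\quad f^j(z(t))\le0,\ j\in J^2,\ t\in[0,\tau]\Big\}. \tag{2.2}$$
This contains the problems **MMP** and **CMP** of [Bak.1]. Integral costs, and $\tau$ itself, are treated by adjoining components to the state. We always include the constant $-1$ among the functions indexed by $J^1$, so that $J^1\ne\emptyset$.

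**Assumption 2.1.**

*(i)* $z_0\in D(A)$.

*(ii)* $F:X\times U\to X$ and its Fréchet derivative $F_z$ are continuous, and $\|F(z,v)\|\le K_0(1+\|z\|)$. On bounded subsets of $X$, $F_z$ is bounded and Lipschitz continuous in $z$, uniformly in $v$.

*(iii)* The derivatives $f^j_z$ exist and are Lipschitz continuous on bounded sets.

*(iv)* $f^j(z_0)<0$ for $j\in J^2$. □

In [Bak.1], $X$ is a Hilbert space and the trajectories are assumed to be uniformly bounded. The growth condition in *(ii)* is then no restriction: multiplying $F$ by a smooth cutoff function of $\|z\|^2$ enforces it without changing any trajectory.

Instead of rescaling time, we let the process start at $s=1-\tau\in[0,\bar s]$, where $\bar s\triangleq1-\tau_{\min}$, and end at $1$. We adjoin to $U$ an isolated point $*$, which means that the process has not started. With $U_*\triangleq U\cup\{*\}$, we define
$$b(y,v)\triangleq Az_0+F(z_0+y,v)\quad(v\in U),\qquad b(y,*)\triangleq0. \tag{2.3}$$

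Let $\mathcal R$ be the set of measurable maps $\sigma$ from $[0,1]$ to the probability measures on $U_*$. We identify points with Dirac measures, and we write $\phi(\nu)=\int\phi\,d\nu$ for any function $\phi$ on $U_*$ and signed measure $\nu$. Convergence $\sigma_i\to\sigma$ means that $\int_0^1\phi(t,\sigma_i(t)-\sigma(t))\,dt\to0$ for all $\phi\in L_1([0,1],C(U_*))$. In this topology $\mathcal R$ is compact and metrizable [War.1, Ch. IV]. We also use the distance
$$d(\sigma',\sigma)\triangleq\tfrac12\int_0^1\|\sigma'(t)-\sigma(t)\|_{TV}\,dt\le1 .$$
For ordinary controls, this is the measure of the set on which they differ.

Let $\bar G$ consist of those $\sigma\in\mathcal R$ for which there is a *starting time* $s\in[0,\bar s]$ such that $\sigma(t)=*$ for almost all $t<s$ and $\sigma(t)(U)=1$ for almost all $t>s$. Let $G\subset\bar G$ be the set of ordinary controls. A pair $(\tilde\sigma,\tau)$, with $\tilde\sigma$ a relaxed control on $[0,1]$ with values in $U$, determines an element of $\bar G$ by $\sigma(t)=\tilde\sigma((t-s)/\tau)$ for $t>s$. This correspondence is a bijection, and testing with continuous $\phi$ shows that it is continuous. Hence $\bar G$ is compact, $s$ is continuous on $\bar G$, and accumulation points have the same meaning here as in [Bak.1].

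For $\sigma\in\mathcal R$, let $y=y(\cdot,\sigma)$ be the unique continuous solution of
$$y(t)=\int_0^tT(t-r)\,b(y(r),\sigma(r))\,dr,\qquad t\in[0,1]. \tag{2.4}$$
If $\sigma\in\bar G$, then $y=0$ on $[0,s]$. Since $T(t)z_0=z_0+\int_0^tT(r)Az_0\,dr$, the function $z(t)=z_0+y(s+t)$ is the mild solution of (2.1).

Finally, let $Y^0\triangleq J^0\times\{1\}$, $Y^1\triangleq(J^1\times\{1\})\cup(J^2\times[0,1])$ and $Y\triangleq Y^0\cup Y^1$. For $a=(j,t')\in Y$, define
$$g^a(\sigma)\triangleq f^j(z_0+y(t',\sigma)),\qquad \psi^0\triangleq\max_{a\in Y^0}g^a,\qquad\psi\triangleq\max_{a\in Y^1}g^a .$$
Then $\mathbf P$ is the problem of minimizing $\psi^0$ over $G$ subject to $\psi\le0$, and its relaxed version is obtained by replacing $G$ by $\bar G$. Throughout, Assumption 2.1 is in force, and $C$ denotes constants that depend on neither the controls nor the level of discretization.

## 3. OPTIMALITY CONDITIONS

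Fix $\sigma\in\mathcal R$, and put $y=y(\cdot,\sigma)$ and $B(t)=b_y(y(t),\sigma(t))$. Let $\Phi(t,r)$, $0\le r\le t\le1$, be the evolution operator of $A+B(t)$:
$$\Phi(t,r)x=T(t-r)x+\int_r^tT(t-r')B(r')\Phi(r',r)x\,dr' . \tag{3.1}$$
It is uniformly bounded and strongly continuous. For $a=(j,t')\in Y$ and $v\in U_*$, let
$$H^a(t,v)\triangleq\mathbf 1_{\{t<t'\}}\big\langle f^j_z(z_0+y(t')),\ \Phi(t',t)\,b(y(t),v)\big\rangle . \tag{3.2}$$
Note that $H^a(t,*)=0$. The following lemma is proved in the Appendix.

**Lemma 3.1.** *(i)* The map $\sigma\mapsto y(\cdot,\sigma)$ is continuous from $\mathcal R$ to $C([0,1],X)$. Hence $\psi^0$ and $\psi$ are continuous.

*(ii)* For all $\sigma,\sigma'\in\mathcal R$ and $a\in Y$, we have $|H^a|\le C$ and
$$\Big|g^a(\sigma')-g^a(\sigma)-\int_0^1H^a(t,\sigma'(t)-\sigma(t))\,dt\Big|\le C\,d(\sigma',\sigma)^2 . \tag{3.3}$$ □

Let $\psi_+\triangleq\max\{0,\psi\}$. Put $c^a\triangleq\psi^0+\psi_+$ for $a\in Y^0$ and $c^a\triangleq\psi_+$ for $a\in Y^1$. The *improvement function* is
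$$\Psi(\sigma'\mid\sigma)\triangleq\max\{\psi^0(\sigma')-\psi^0(\sigma),\ \psi(\sigma')\}-\psi(\sigma)_+=\max_{a\in Y}\{g^a(\sigma')-c^a(\sigma)\}. \tag{3.4}$$
Since $\Psi(\sigma\mid\sigma)=0$, the *active set* $Y(\sigma)\triangleq\{a\in Y\mid g^a(\sigma)=c^a(\sigma)\}$ is nonempty and compact.

**Definition 3.2.** A control $\sigma\in\bar G$, with starting time $s=1-\tau$, is an *extremal* if there is a probability measure $\mu$ on $Y(\sigma)$ such that $H\triangleq\int H^a\,\mu(da)$ satisfies
$$H(t,\sigma(t))=\min_{v\in U}H(t,v)\quad\text{for almost all }t\in[s,1], \tag{3.5a}$$
$$(\tau'-\tau)\min_{v\in U}H(s,v)\ge0\quad\text{for all }\tau'\in[\tau_{\min},1]. \tag{3.5b}$$ □

We have $H(t,v)=\langle p(t),b(y(t),v)\rangle$, where $p(t)=\int\mathbf 1_{\{t<t'\}}\Phi(t',t)^*f^j_z(z_0+y(t'))\,\mu(da)$ is the usual adjoint state. For feasible $\sigma$, (3.5a) is therefore the maximum principle in Fritz John form, written with a minimum. For $\tau_{\min}<\tau<1$, (3.5b) reads
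$$\min_{v\in U}\langle p(s),Az_0+F(z_0,v)\rangle=0 .$$
This condition cannot be omitted, since in a minimum time problem every feasible control satisfies (3.5a) with $\mu$ concentrated on the cost. For infeasible $\sigma$, the measure $\mu$ is carried by the most violated constraints, and (3.5) are the optimality conditions for minimizing $\psi$.

We need variations that can be reproduced on a grid. Fix finite sets $U_1\subset U_2\subset\cdots$ whose union is dense in $U$. Let $\mathcal P$ be the set of probability measures supported in some $U_n$. Let $\Omega$ be the set of maps $[0,1]\to\mathcal P$ that are constant on the intervals of some dyadic partition. Both sets are convex.

Let $\sigma\in\bar G$ have starting time $s$. Given $\nu\in\mathcal P$, $\omega\in\Omega$, $\lambda\in[0,1]$, $s'\in[0,\bar s]$ and $s''\in[\max\{s,s'\},1]$, we call
$$\sigma'(t)=\begin{cases}*,&t<s',\\ \nu,&s'\le t<s'',\\(1-\lambda)\sigma(t)+\lambda\omega(t),&t\ge s''\end{cases} \tag{3.6}$$
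an *elementary variation* of $\sigma$, of *size* $\ell\triangleq\lambda+s''-\min\{s,s'\}$. Clearly $\sigma'\in\bar G$ and $d(\sigma',\sigma)\le\ell$.

**Theorem 3.3.** Suppose that $\sigma\in\bar G$ is not an extremal. Then there are $c>0$ and elementary variations $\sigma_k$ of $\sigma$, of sizes $\ell_k>0$ with $\ell_k\to0$, such that $\Psi(\sigma_k\mid\sigma)\le-c\,\ell_k$. In particular, every local minimizer of the relaxed problem is an extremal.

**Proof.** *(a)* We first define a cone of first variations. By Assumption 2.1*(iv)*, there is $\rho\in(0,1-s)$ such that $f^j(z_0+y(t))<0$ for $j\in J^2$ and $t\le s+\rho$. Since $c^a\ge0$ on $Y^1$, every $(j,t')\in Y(\sigma)$ has $t'>s+\rho$. Let $Y_\rho\triangleq\{(j,t')\in Y\mid t'\ge s+\rho\}$. Then $H^a(t,v)$ is uniformly continuous on $Y_\rho\times[0,s+\rho/2]\times U$.

Choose $\eta_k\downarrow0$ such that the probability measures $\eta_k^{-1}\int_s^{s+\eta_k}\sigma(t)\,dt$ converge weakly to a probability measure $\nu_0$ on $U$. Let $\mathcal K\subset C(Y_\rho)$ be the set of functions
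$$\kappa(a)=\gamma\int_s^1H^a(t,\omega(t)-\sigma(t))\,dt+\beta H^a(s,\nu)-\alpha H^a(s,\nu_0), \tag{3.7}$$
where $\omega\in\Omega$, $\nu\in\mathcal P$ and $\alpha,\beta,\gamma\ge0$, with $\alpha=0$ if $s=\bar s$ and $\beta=0$ if $s=0$. This set is a convex cone.

*(b)* We claim that some $\kappa\in\mathcal K$ is negative everywhere on $Y(\sigma)$. Otherwise the restrictions of $\mathcal K$ to $Y(\sigma)$ can be separated from the open cone of negative functions in $C(Y(\sigma))$. This gives a probability measure $\mu$ on $Y(\sigma)$ with $\int\kappa\,d\mu\ge0$ for all $\kappa\in\mathcal K$.

Taking $\alpha=\beta=0$, we get $\int_s^1H(t,\omega(t)-\sigma(t))\,dt\ge0$ for all $\omega\in\Omega$. A measurable minimizer of $H(t,\cdot)$ over the finite set $U_n$ is a limit in measure of dyadic step functions with values in $U_n$. Hence $\int_s^1\min_{U_n}H(t,\cdot)\,dt\ge\int_s^1H(t,\sigma(t))\,dt$, and letting $n\to\infty$ gives (3.5a).

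If $\tau<1$, the term in $\beta$ gives $\min_UH(s,\cdot)\ge0$. If $\tau>\tau_{\min}$, the term in $\alpha$ gives $\min_UH(s,\cdot)\le H(s,\nu_0)\le0$. Thus (3.5b) holds too, contrary to hypothesis.

*(c)* Let $\kappa$ be as in *(b)*. Put $\lambda_k=\eta_k/\alpha$ if $\alpha>0$, and $\lambda_k=\eta_k$ otherwise. Define $\sigma_k$ by (3.6), with
$$\lambda=\gamma\lambda_k,\qquad s''=s+\alpha\lambda_k,\qquad s'=s''-\beta\lambda_k .$$
By the restrictions on $\alpha$ and $\beta$, these data are admissible for large $k$. The size is $\ell_k=(\gamma+\max\{\alpha,\beta\})\lambda_k>0$. Because $H^a(t,*)=0$,
$$\int_0^1H^a(t,\sigma_k-\sigma)\,dt=\int_{s'}^{s''}H^a(t,\nu)\,dt-\int_s^{s''}H^a(t,\sigma(t))\,dt+\gamma\lambda_k\int_{s''}^1H^a(t,\omega-\sigma)\,dt .$$
By the uniform continuity noted in *(a)* and the choice of $\eta_k$, the right side is $\lambda_k\kappa(a)+o(\lambda_k)$, uniformly on $Y_\rho$.

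Choose $c_1>0$ such that the open set $W=\{a=(j,t')\in Y\mid t'>s+\rho,\ \kappa(a)<-2c_1\}$ contains $Y(\sigma)$. By (3.3), $g^a(\sigma_k)-c^a(\sigma)\le-c_1\lambda_k$ on $W$ for large $k$. On the compact set $Y\setminus W$, the function $g^a(\sigma)-c^a(\sigma)$ is bounded above by a negative constant, while $|g^a(\sigma_k)-g^a(\sigma)|\le C\ell_k$. Hence $\Psi(\sigma_k\mid\sigma)\le-c_1\lambda_k$ for large $k$.

If $\sigma$ is feasible, the controls $\sigma_k$ are feasible and have lower cost, which proves the last assertion. □

## 4. COMPARISON WITH THE WEAK OPTIMALITY CONDITIONS

This section, which is not needed for the convergence proof, uses the setting of [Bak.1].

**Assumption 4.1.** $X$ is a Hilbert space, $U\subset\mathbb R^m$ is convex, $F$ is continuously differentiable in $(z,v)$, and $J^2=\emptyset$. If $\tau_{\min}<1$, the semigroup is analytic. □

We move the origin of time to $s$, so that the process occupies $[0,\tau]$. The optimality functions (4.14b) and (4.15) of [Bak.1] have the form
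$$\bar\theta(\sigma)=\inf_{w,\tau'}\Big\{Q(w,\tau'-\tau)+\max_a\big[g^a(\sigma)-c^a(\sigma)+\partial_ug^a(w)+(\tau'-\tau)\,\partial_\tau g^a\big]\Big\}. \tag{4.1}$$
Here $Q$ is a nonnegative quadratic form, $\tau'\in[\tau_{\min},1]$, and $w$ ranges over continuous functions with $v+w(t,v)\in U$. The derivative with respect to the control is
$$\partial_ug^a(w)=\int_0^\tau\!\!\int_U\partial_vH^a(t,v)\,w(t,v)\,\sigma(t)(dv)\,dt .$$
The derivative with respect to the time scale, which is present only if $\tau_{\min}<1$, is $\partial_\tau g^a=\langle f^j_z(z(\tau)),\zeta(\tau)\rangle$. With $\varphi(t)=F(z(t),\sigma(t))$, equation (4.6d) of [Bak.1] for $\zeta$ reads, in unscaled time,
$$\zeta(t)=\int_0^tT(t-r)B(r)\zeta(r)\,dr+\frac1\tau\Big\{tAT(t)z_0+\int_0^t\big[T(t-r)+(t-r)AT(t-r)\big]\varphi(r)\,dr\Big\}. \tag{4.2}$$

We use de Simon's theorem [Sim.1]: if $A$ generates an analytic semigroup on a Hilbert space $X$ and $\phi\in L_2(0,\tau;X)$, then $t\mapsto\int_0^tT(t-r)\phi(r)\,dr$ belongs to $H^1(0,\tau;X)\cap L_2(0,\tau;D(A))$ and solves $\dot x=Ax+\phi$.

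**Theorem 4.2.** Under Assumption 4.1, every extremal $\sigma$ satisfies $\bar\theta(\sigma)=0$. If $\psi(\sigma)>0$, the optimality function of [Bak.1] for the problem of minimizing $\psi$ also vanishes at $\sigma$.

**Proof.** Taking $w=0$ and $\tau'=\tau$ gives $\bar\theta\le0$. For the reverse inequality, it suffices to show that the $\mu$-average of the bracket in (4.1) is nonnegative. This also proves the second assertion, since $\mu$ is carried by $Y^1$ when $\psi(\sigma)>0$.

The average of $g^a-c^a$ is zero. By (3.5a), $\sigma(t)$ is carried by the minimizers of $H(t,\cdot)$ over the convex set $U$, so the average of $\partial_ug^a(w)$ is nonnegative. Let $m(t)\triangleq\min_UH(t,\cdot)$. In view of (3.5b), it remains to show, for an analytic semigroup, that
$$\int\partial_\tau g^a\,\mu(da)=m(0). \tag{4.3}$$

By de Simon's theorem, $y\in H^1(0,\tau;X)\cap L_2(0,\tau;D(A))$ and $\dot y=Az+\varphi$. By Fubini's theorem,
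$$\int_0^tT(t-r)z(r)\,dr=tT(t)z_0+\int_0^t(t-r)T(t-r)\varphi(r)\,dr .$$
Applying the closed operator $A$, we see that the braces in (4.2) equal $\int_0^tT(t-r)\dot y(r)\,dr$. Hence $\zeta(\tau)=\tau^{-1}\int_0^\tau\Phi(\tau,r)\dot y(r)\,dr$, and
$$\int\partial_\tau g^a\,\mu(da)=\frac1\tau\int_0^\tau\langle p,\dot y\rangle\,dt=\frac1\tau\int_0^\tau(e+m)\,dt,\qquad e\triangleq\langle p,Ay\rangle . \tag{4.4}$$

The adjoint state is a mild solution of $\dot p=-A^*p-B^*p$, and the adjoint semigroup is analytic. Therefore $p\in H^1(0,\tau_1;X)\cap L_2(0,\tau_1;D(A^*))$ for every $\tau_1<\tau$. Extend $y$ by zero and $p$ by reflection to negative times; since $y(0)=0$, this preserves their regularity. Mollification in time shows that
$$\dot e=\langle\dot p,Ay\rangle+\langle A^*p,\dot y\rangle$$
in the sense of distributions on $(-\tau,\tau)$. The right side is locally integrable, and $e=0$ for $t<0$. Thus $e$ has a locally absolutely continuous version with $e(0)=0$.

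The function $m$ is a Lipschitz function of $(p,y)$, so it is locally absolutely continuous on $[0,\tau)$. If $v$ minimizes $H(t,\cdot)$, the nonnegative function $\langle p(\cdot),b(y(\cdot),v)\rangle-m(\cdot)$ vanishes at $t$. Its derivative there is zero whenever $p$, $y$ and $m$ are differentiable at $t$. Integrating over $v$ with respect to $\sigma(t)$ gives, almost everywhere,
$$\dot m=\langle\dot p,b(y,\sigma)\rangle+\langle B^*p,\dot y\rangle .$$
Consequently $\dot e+\dot m=\langle\dot p,\dot y\rangle+\langle A^*p+B^*p,\dot y\rangle=0$. Hence $e+m=m(0)$, and (4.3) follows from (4.4). □

The converse is false. Take $X=\mathbb R$, $A=0$, $F=-v^2$, $U=[-1,1]$, $\tau_{\min}=1$ and the cost $z(1)$. The control $u=0$ maximizes the cost and satisfies $\bar\theta=0$, but it is not an extremal.

## 5. APPROXIMATION THEORY

Let $h_n\triangleq2^{-n}$. We write $h$ for $h_n$ when the level is clear. The only requirement on the discretization is the following.

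**Assumption 5.1.** The bounded linear operators $S_n$ on $X$ satisfy
$$\max_{1\le k\le2^n}\|S_n^kx-T(kh_n)x\|\to0\quad\text{as }n\to\infty,\ \text{for every }x\in X. \tag{5.1}$$ □

By the uniform boundedness principle, the powers in (5.1) are uniformly bounded.

For example, let $T(t)$ be a contraction semigroup on a Hilbert space. Let $X_n\subset D(A)$ be increasing finite dimensional subspaces whose union is a core for $A$, let $P_n$ be the orthogonal projections onto them, and let $A_n=P_nA|_{X_n}$. The Crank–Nicolson operators $S_n=(I-\frac h2A_n)^{-1}(I+\frac h2A_n)P_n$ are contractions. For $x$ in the core and large $n$,
$$h^{-1}(S_nx-x)=(I-\tfrac h2A_n)^{-1}P_nAx\to Ax .$$
For contractions, convergence of these difference quotients on a core implies (5.1) [Eth.1, Ch. 1, Theorem 6.5]. No relation between $h_n$ and $\dim X_n$ is needed.

Let $\bar G_n$ consist of the $\sigma\in\bar G$ that take a constant value $\sigma_l$, supported in $U_n\cup\{*\}$, on each cell $[lh,(l+1)h)$. Let $G_n\triangleq G\cap\bar G_n$. These sets increase with $n$, and $G_n$ is finite. The discrete state is given by
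$$y_0=0,\qquad y_{l+1}=S_n\big(y_l+h\,b(y_l,\sigma_l)\big),\qquad0\le l<2^n . \tag{5.2}$$

Let $Y_n$ consist of the $(j,t')\in Y$ for which $t'$ is a multiple of $2^{-\lfloor n/2\rfloor}$, and put $q_n\triangleq|Y_n|+1$. Then $q_nh_n\to0$. For $a=(j,kh)\in Y_n$, let $g^a_n(\sigma)\triangleq f^j(z_0+y_k)$. We define $\psi^0_n$, $\psi_n$, $c^a_n$ and $\Psi_n$ as before, using $g_n^a$ and $Y_n$.

For $u\in G_n$ and $a=(j,kh)$, put $B_l=b_y(y_l,u_l)$. The discrete adjoint state is $p^a_l=0$ for $l\ge k$, and
$$p^a_{k-1}=S_n^*f^j_z(z_0+y_k),\qquad p^a_{l-1}=S_n^*(I+hB_l^*)\,p^a_l\quad(0<l<k). \tag{5.3}$$
The linearized improvement function is
$$\hat\Psi_n(\sigma'\mid u)\triangleq\max_{a\in Y_n}\Big\{g^a_n(u)-c^a_n(u)+h\sum_l\langle p^a_l,\ b(y_l,\sigma'_l-u_l)\rangle\Big\}. \tag{5.4}$$
The next lemma, proved in the Appendix, contains all that we use about the scheme (5.2).

**Lemma 5.2.** Suppose that Assumption 5.1 holds.

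*(i)* If $n_i\to\infty$, $\sigma_i\in\bar G_{n_i}$ and $\sigma_i\to\sigma$, then $\psi^0_{n_i}(\sigma_i)\to\psi^0(\sigma)$ and $\psi_{n_i}(\sigma_i)\to\psi(\sigma)$.

*(ii)* The quantities $g^a_n$ and $\langle p^a_l,b(y_l,v)\rangle$ are uniformly bounded. For $u\in G_n$ and $\sigma'\in\bar G_n$,
$$|\Psi_n(\sigma'\mid u)-\hat\Psi_n(\sigma'\mid u)|\le C\,d(\sigma',u)^2 . \tag{5.5}$$ □

Given $u\in G_n$ and $\delta>0$, consider the direction finding problem
$$\min\{\hat\Psi_n(\sigma'\mid u)\mid\sigma'\in\bar G_n,\ d(\sigma',u)\le\delta\}. \tag{5.6}$$
Once the starting time of $\sigma'$ is fixed, $\sigma'$ ranges over a product of simplices, and $d(\sigma',u)=h\sum_l(1-\sigma'_l(\{u_l\}))$ is affine. Introducing a variable for the maximum in (5.4) turns (5.6) into a linear program with $q_n$ further inequalities. We solve (5.6) by solving this program for each starting time on the grid and keeping the best vertex solution.

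At a vertex, at most $q_n$ of the measures $\sigma'_l$ fail to be Dirac measures. Indeed, each such cell permits a small transfer of mass between two atoms, in either direction. If there were more than $q_n$ such cells, a nontrivial combination of these transfers would leave all $q_n$ inequalities unchanged, which is impossible at a vertex. We *round* the solution by replacing each $\sigma'_l$ by one of its atoms. This produces an element of $G_n$ within distance $q_nh$ of the solution.

Finally, we write $u\preceq_nw$ if $(\psi_n(u)_+,\psi^0_n(u))\le(\psi_n(w)_+,\psi^0_n(w))$ in the lexicographic order, and $u\prec_nw$ if the inequality is strict.

**Algorithm 5.3 (Solves P).**

*Parameters.* Any sequence $\varepsilon_n>0$ with $\varepsilon_n\to0$.

*Data.* $n_0$, $u_0\in G_{n_0}$.

*Step 0.* Set $i=0$, $n=n_0$ and $\mathcal L=\{u_0\}$.

*Step 1.* Set $n(i)=n$. For each $\delta\in\{1,\frac12,\dots,2^{-n}\}$, solve (5.6) with $u=u_i$, and round the solution to obtain $u^\delta\in G_n$.

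*Step 2.* Let $u_i^+$ be a control $u^\delta$ with the least value of $\Psi_n(u^\delta\mid u_i)$. Set $\theta_i=\Psi_n(u_i^+\mid u_i)$.

*Step 3.* If $\theta_i\le-\varepsilon_n$, set $u_{i+1}=u_i^+$.

Else, let $k(n)$ minimize $\theta_k$ over the iterations $k\le i$ with $n(k)=n$. Add $u_i$ and $u^+_{k(n)}$ to $\mathcal L$, replace $n$ by $n+1$, and let $u_{i+1}$ be a least element of $\mathcal L$ for $\preceq_n$.

*Step 4.* Increase $i$ by one and return to Step 1. □

The algorithm uses no Lipschitz constants and no error estimates. A refinement requires one discrete state computation for each element of $\mathcal L$, and this list gains at most two elements per level.

**Lemma 5.4.** With $n=n(i)$, we have, for all $\sigma'\in\bar G_n$,
$$\theta_i\le\Psi_n(\sigma'\mid u_i)+C\big(d(\sigma',u_i)^2+q_nh_n\big). \tag{5.7}$$

**Proof.** Choose $\delta$ from the list in Step 1 with $d(\sigma',u_i)\le\delta\le\max\{2d(\sigma',u_i),h\}$. Then $\sigma'$ is admissible in (5.6). By Lemma 5.2*(ii)*, rounding changes $\hat\Psi_n$ by at most $Cq_nh$. Moreover $d(u^\delta,u_i)\le\delta+q_nh$. Applying (5.5) twice, we obtain
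$$\theta_i\le\Psi_n(u^\delta\mid u_i)\le\hat\Psi_n(\sigma'\mid u_i)+Cq_nh+C(\delta+q_nh)^2\le\Psi_n(\sigma'\mid u_i)+C(\delta^2+q_nh).$$
Since $\delta^2\le4d(\sigma',u_i)^2+q_nh$, (5.7) follows. □

**Theorem 5.5.** Suppose that Assumptions 2.1 and 5.1 hold, and let $\{u_i\}_{i=0}^\infty$ be constructed by Algorithm 5.3.

*(i)* The algorithm performs at most $2+C/\varepsilon_n$ iterations at level $n$. The last iterate $u$ at that level satisfies
$$\Psi_n(\sigma'\mid u)\ge-\varepsilon_n-C\big(d(\sigma',u)^2+q_nh_n\big)\quad\text{for all }\sigma'\in\bar G_n .$$

*(ii)* The sequence $\{u_i\}$ has accumulation points in $\bar G$, and every one of them is an extremal.

*(iii)* The constraint violation $\psi(u_i)_+$ converges, and its limit is at most $\psi(u_0)_+$. Every accumulation point is feasible if $u_0$ is feasible, or if $\mathbf P$ has no infeasible extremals. If there are no constraints on the state, the cost $\psi^0(u_i)$ converges.

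**Proof.** We show that *(a)* the level tends to infinity, *(b)* no stored control improves on a later iterate, *(c)* $\liminf\theta_i\ge0$, and *(d)* the accumulation points are extremals. In *(e)* we prove *(iii)*.

*(a)* Let $\Psi_n(w\mid u)=-\eta<0$. If $\psi_n(u)>0$, then $\psi_n(w)\le\psi_n(u)-\eta$. If $\psi_n(u)\le0$, then $\psi_n(w)<0$ and $\psi^0_n(w)\le\psi^0_n(u)-\eta$. In both cases,
$$\Psi_n(w\mid u)<0\ \Longrightarrow\ w\prec_nu . \tag{5.8}$$
Thus, at level $n$, each accepted step lowers $\psi_n$ by at least $\varepsilon_n$ until $\psi_n\le0$. From then on $\psi_n$ remains nonpositive, and each accepted step lowers $\psi^0_n$ by at least $\varepsilon_n$. Both functions are uniformly bounded, which gives the iteration bound and shows that $n(i)\to\infty$. The inequality in *(i)* follows from (5.7), because $\theta_i>-\varepsilon_n$ at the last iteration of the level.

*(b)* The first iterate at level $n$ is a least element of $\mathcal L$ for $\preceq_n$. By (5.8), the later iterates at that level are smaller still. Hence, if $w=u_0$ or if $w$ was stored at a level below $n(i)$,
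$$u_i\preceq_{n(i)}w,\qquad\text{and therefore}\qquad\Psi_{n(i)}(w\mid u_i)\ge0 . \tag{5.9}$$

*(c)* Suppose that $\theta_i\le-\eta<0$ for infinitely many $i$. By *(a)*, $\theta_{k(n)}\le-\eta$ for all $n$ in an infinite set $N$ of levels. By compactness, we may assume that $u_{k(n)}\to\sigma$ and $u^+_{k(n)}\to\sigma^+$ along $N$. Lemma 5.2*(i)* gives $\Psi(\sigma^+\mid\sigma)\le-\eta$.

Since $\Psi$ is continuous, there is a fixed $m\in N$ such that the stored control $w=u^+_{k(m)}$ satisfies $\Psi(w\mid\sigma)<0$. This control belongs to $G_n$ for every $n\ge m$. By Lemma 5.2*(i)* again,
$$\Psi_n(w\mid u_{k(n)})\to\Psi(w\mid\sigma)<0\quad\text{as }n\to\infty,\ n\in N .$$
This contradicts (5.9). Hence $\liminf\theta_i\ge0$.

*(d)* Accumulation points exist because $\bar G$ is compact. Let $u_i\to\sigma$ along a subsequence. The starting times $s_i$ of $u_i$ then converge to the starting time $s$ of $\sigma$.

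Let $\sigma'$ be an elementary variation of $\sigma$, with data $(\nu,\omega,\lambda,s',s'')$ and size $\ell$. On the grid of level $n(i)$, let $s'_i$ be the largest grid point not exceeding $s'$. Let $s''_i$ be the smallest grid point not less than $\max\{s'',s_i\}$. Let $\sigma'_i$ be the elementary variation of $u_i$ with data $(\nu,\omega,\lambda,s'_i,s''_i)$. For large $i$, $\sigma'_i\in\bar G_{n(i)}$.

Since $s'_i\to s'$, $s''_i\to s''$ and $u_i\to\sigma$, we have $\sigma'_i\to\sigma'$, and the sizes of the $\sigma'_i$ converge to $\ell$. We apply (5.7) to $\sigma'_i$ and pass to the limit, using *(c)* and Lemma 5.2*(i)*:
$$0\le\Psi(\sigma'\mid\sigma)+C\ell^2 . \tag{5.10}$$
If $\sigma$ were not an extremal, Theorem 3.3 and (5.10) would give $0\le-c\ell_k+C\ell_k^2$ with $0<\ell_k\to0$, which is impossible. This proves *(ii)*.

*(e)* Let $e_n\triangleq\max_{G_n}(|\psi_n-\psi|+|\psi^0_n-\psi^0|)$. By Lemma 5.2*(i)*, Lemma 3.1*(i)* and compactness, $e_n\to0$. Let $w_m$ be the last iterate at level $m$, which is stored. By (5.9), and by the monotonicity within level $m$,
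$$\limsup_{i\to\infty}\psi(u_i)_+\le\psi(w_m)_+\le\psi(u_k)_++2e_m\quad\text{whenever }n(k)=m .$$
Taking the lower limit as $k\to\infty$ shows that $\psi(u_i)_+$ converges. Taking $w=u_0$ in (5.9) bounds the limit by $\psi(u_0)_+$. The statements on feasibility now follow from the continuity of $\psi$ and from *(ii)*. In the absence of constraints, $\preceq_n$ compares values of $\psi^0_n$ only, and the same argument applies to $\psi^0$. □

Combining Theorems 4.2 and 5.5, we recover for Algorithm 5.3 the conclusions of Theorems 5.12 and 5.15 of [Bak.1].

**Corollary 5.6.** Suppose that Assumptions 2.1, 4.1 and 5.1 hold. Then every accumulation point of $\{u_i\}$ satisfies $\bar\theta=0$. Every accumulation point is feasible if $u_0$ is feasible, or if the optimality function for minimizing $\psi$ is negative wherever $\psi>0$. □

The last condition is implied by hypothesis *(i)* of Theorem 5.15 in [Bak.1]. Hypothesis *(ii)* of that theorem, on the discretized problems, and the error bound of Assumption 5.10 there are not needed.

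## 6. EXAMPLES

Our first example shows that, without analyticity, the optimality functions of [Bak.1] may be undefined even for linear problems.

**Example 6.1.** Let $X$ be a Hilbert space containing orthonormal vectors $e_k,e'_k\in D(A)$ with $Ae_k=\omega_ke'_k$, $Ae'_k=-\omega_ke_k$ and $\omega_k\to\infty$. This is the case for an undamped string or beam. Let $z_0=0$, $U=[-1,1]$, $F(z,v)=vx$ and $f(z)=\langle x',z\rangle$, where $x,x'\in X$. After rescaling time, the cost is
$$g(u,\tau)=\tau\int_0^1\langle x',T(\tau(1-t))x\rangle\,u(t)\,dt .$$
Fix $\tau_0\in(0,1)$ and let $\tau_k=\tau_0+\pi/\omega_k$. The quotients
$$Q_k(x,x',u)=\frac{g(u,\tau_k)-g(u,\tau_0)}{\tau_k-\tau_0}$$
are bounded trilinear forms on $X\times X\times C[0,1]$.

Take $x=x'=e_k$ and $u(t)=\cos(\omega_k\tau_0(1-t))$. By the Riemann–Lebesgue lemma,
$$g(u,\tau_0)\to\frac{\tau_0}2,\qquad g(u,\tau_k)\to\frac{\tau_0}2\int_0^1\cos\pi r\,dr=0 .$$
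Hence $\|Q_k\|\to\infty$. The uniform boundedness principle, applied in each argument, gives fixed $x,x'$ and a continuous $u$ with $|u|\le1$ for which $Q_k(x,x',u)$ is unbounded. Thus $g(u,\cdot)$ is not differentiable at $\tau_0$. The problem nevertheless satisfies Assumption 2.1. □

Our second example is the minimum time maneuver of a linear system that starts from rest. It includes the linear model of the slewing problem $\mathbf P_1$ in [Bak.1], with or without damping. Here the algorithm has a global property.

**Proposition 6.2.** Suppose that Assumptions 2.1 and 5.1 hold, that $F$ does not depend on $z$, and that $Az_0+F(v_0)=0$ for some $v_0\in U$. Suppose that the constraint functions are convex, that the cost is $\tau$, and that $u_0$ is feasible. Let $\tau^*$ be the least final time of a feasible relaxed control, and let $\tau^\circ$ be the infimum of the final times of relaxed controls with $\psi<0$. Then the final times $\tau_i$ of the iterates satisfy
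$$\tau^*\le\liminf\tau_i\le\limsup\tau_i\le\tau^\circ .$$
If the constraints have the form $f^j\le\epsilon$, then $\tau^*=\tau^\circ$ for all but countably many tolerances $\epsilon$, and for these $\tau_i\to\tau^*$.

**Proof.** The cost is represented by an adjoined clock. By Theorem 5.5, every accumulation point $\sigma$ is a feasible extremal, so its final time satisfies $\tau\ge\tau^*$. We must show that $\tau\le\tau^\circ$, and we may assume that $\tau>\tau_{\min}$.

Let $\mu^1$ be the restriction of $\mu$ to $Y^1$, let $H^1=\int H^a\,\mu^1(da)$, and let $m(t)=\min_UH^1(t,\cdot)$. Then $H=\mu(Y^0)+H^1$ on $[0,1)\times U$, and $m(t)\le H^1(t,v_0)=0$. If $\mu^1=0$, then $H=1$, contrary to (3.5b). Hence $\mu^1\ne0$.

Let $\sigma'\in\bar G$ have starting time $s'\ge s$. The state is affine in the relaxed control, the constraint functions are convex, and $g^a(\sigma)=0$ on the support of $\mu^1$. By (3.5a),
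$$\int g^a(\sigma')\,\mu^1(da)\ge\int_0^1H^1(t,\sigma'-\sigma)\,dt\ge\int_{s'}^1m\,dt-\int_s^1m\,dt\ge0 .$$
Thus $\psi(\sigma')\ge0$, which proves that $\tau\le\tau^\circ$.

Finally, $\tau^*(\epsilon)$ is nonincreasing, and $\tau^*(\epsilon)\le\tau^\circ(\epsilon)\le\tau^*(\epsilon')$ for $\epsilon'<\epsilon$. Therefore $\tau^*=\tau^\circ$ at every point of continuity of $\tau^*(\cdot)$. □

## 7. CONCLUSION

Under Assumption 2.1, adaptive discretization of free-time problems requires neither an analytic semigroup nor a rate of convergence, and it yields the maximum principle with transversality at every accumulation point. We have not treated equality constraints, unbounded control operators, or initial states outside $D(A)$. Our theorem does not say that the algorithms of [Bak.1] themselves converge under these weaker hypotheses. We have carried out no numerical experiments and make no claim about practical efficiency.

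## 8. APPENDIX: ESTIMATES FOR THE STATE EQUATION

Let $M$ bound $\|T(t)\|$ for $t\le1$ and, when the discrete scheme is considered, $\|S_n^k\|$ for $k\le2^n$. The recursion (5.2) is equivalent to
$$y_k=h\sum_{l<k}S_n^{k-l}b(y_l,\sigma_l). \tag{A.1}$$
By the growth condition and Gronwall's inequality, in its continuous and discrete forms, all solutions of (2.4) and (A.1) lie in one ball. Let $K$ bound $b$, $b_y$ and the Lipschitz constant of $b_y$ on that ball.

Successive approximation in (3.1) gives a series whose $k$th term is strongly continuous and bounded by $M(MK)^k/k!$. Hence $\Phi$ is strongly continuous and $\|\Phi\|\le Me^{MK}$. For integrable $\phi$, the solution of $x(t)=\int_0^tT(t-r)[B(r)x(r)+\phi(r)]\,dr$ is $x(t)=\int_0^t\Phi(t,r)\phi(r)\,dr$.

**Proof of Lemmas 3.1*(ii)* and 5.2*(ii)*.** Let $y'=y(\cdot,\sigma')$, $\Delta=y'-y$, $\chi(t)=\frac12\|\sigma'(t)-\sigma(t)\|_{TV}$ and $d=d(\sigma',\sigma)$. Write
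$$b(y',\sigma')-b(y,\sigma)=B\Delta+b(y,\sigma'-\sigma)+R, \tag{A.2}$$
where
$$R=\big[b(y',\sigma)-b(y,\sigma)-B\Delta\big]+\big[b(y',\sigma'-\sigma)-b(y,\sigma'-\sigma)\big].$$
The left side of (A.2) is bounded by $K\|\Delta\|+2K\chi$, so Gronwall's inequality gives $\sup_t\|\Delta(t)\|\le Cd$. Since $\|R\|\le K\|\Delta\|^2+2K\chi\|\Delta\|$, we get $\int_0^1\|R\|\,dt\le Cd^2$. Moreover,
$$\Delta(t')=\int_0^{t'}\Phi(t',t)\big[b(y,\sigma'-\sigma)+R\big]\,dt .$$
A first order Taylor expansion of $f^j$ now gives (3.3). The bound on $H^a$ is immediate.

For the discrete states, (A.2) holds on each cell, with $\sigma=u$. The discrete Gronwall inequality applied to (A.1) gives $\max_l\|\Delta_l\|\le Cd$, and hence $h\sum_l\|R_l\|\le Cd^2$. By (5.2),
$$\Delta_k=h\sum_{l<k}\Phi_n(k,l)\big[b(y_l,\sigma'_l-u_l)+R_l\big],$$
where $\Phi_n(l+1,l)=S_n$ and $\Phi_n(k+1,l)=S_n(I+hB_k)\Phi_n(k,l)$. These operators satisfy
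$$\Phi_n(k,l)=S_n^{k-l}+h\sum_{l<m<k}S_n^{k-m}B_m\Phi_n(m,l),$$
so $\|\Phi_n(k,l)\|\le Me^{MK}$. By (5.3), $p^a_l=\Phi_n(k,l)^*f^j_z(z_0+y_k)$ for $l<k$. This gives the uniform bounds. Expanding $f^j$ and taking the maximum over $a\in Y_n$ gives (5.5). □

**Proof of Lemmas 3.1*(i)* and 5.2*(i)*.** Let $\sigma_i\to\sigma$ and $y=y(\cdot,\sigma)$. The kernel $N(t,r,v)\triangleq T((t-r)_+)\,b(y(r),v)$ is continuous on the compact set $[0,1]^2\times U_*$. Put
$$E_i(t)\triangleq\int_0^tN(t,r,\sigma_i(r)-\sigma(r))\,dr .$$
For fixed $t$, a partition of unity shows that $N(t,\cdot,\cdot)$ is a uniform limit of finite sums of continuous scalar functions times fixed vectors. Hence $E_i(t)\to0$ in norm. The functions $E_i$ are equicontinuous, so this convergence is uniform. Since
$$\|y(t,\sigma_i)-y(t)\|\le\|E_i(t)\|+MK\int_0^t\|y(r,\sigma_i)-y(r)\|\,dr,$$
Gronwall's inequality proves Lemma 3.1*(i)*.

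Now let $\sigma_i\in\bar G_n$ with $n=n_i\to\infty$, and let $y_k$ be its discrete state. By (A.1),
$$\begin{aligned}y_k-y(kh)={}&h\sum_{l<k}S_n^{k-l}\big[b(y_l,\sigma_{i,l})-b(y(lh),\sigma_{i,l})\big]+E_i(kh)\\&+\sum_{l<k}\int_{lh}^{(l+1)h}\big[S_n^{k-l}b(y(lh),\sigma_{i,l})-N(kh,r,\sigma_{i,l})\big]\,dr .\end{aligned} \tag{A.3}$$
Because the powers of $S_n$ are uniformly bounded, the convergence in (5.1) is uniform for $x$ in the compact set $\{b(y(r),v)\mid r\in[0,1],\ v\in U_*\}$. Together with the uniform continuity of $N$, this shows that the last sum in (A.3) tends to zero, uniformly in $k$. The first sum is bounded by $MKh\sum_{l<k}\|y_l-y(lh)\|$.

The discrete Gronwall inequality gives $\max_k\|y_k-y(kh)\|\to0$. Hence $\max_{a\in Y_n}|g^a_n(\sigma_i)-g^a(\sigma)|\to0$. Since $Y^0\subset Y_n$, the sets $Y_n\cap Y^1$ become dense in $Y^1$, and $g^a(\sigma)$ is continuous in $a$, Lemma 5.2*(i)* follows. □
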